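# Merging Sequential Tree-to-Word Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when several sequential top-down tree-to-word transducers (STWs) can be *merged*, that is, extended by a single STW. First, we show that this is undecidable for two STWs with disjoint domains and two output letters. In fact, no algorithm separates the pairs that can be merged from those that conflict on a finite sample. Next, for one output letter, we give a polynomial-time algorithm for two STWs. Finally, we show that three STWs with one output letter give undecidability again. This settles decidability for every number of transducers and every output alphabet.

## 1 Introduction

A transformation of trees into words, such as a printer for syntax trees or XML documents, is often specified in parts. Each part covers one family of inputs and may have been written by hand or inferred from examples. One then wants a single transducer that agrees with all the parts.

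We study this task for deterministic sequential top-down tree-to-word transducers (STWs). They visit every node once and concatenate, from left to right, constant words and the outputs for the children. The class is well behaved: equivalence is decidable in polynomial time [13], and there is a normal form [3]. Laurence, Lemay, Niehren, Staworko and Tommasi [4] gave a Myhill-Nerode theorem and a learning algorithm. Their learner may abstain, because deciding whether a finite sample is consistent with some STW is NP-complete. Mayer, Hamza and Kunčak [8] proved the same for consistency with a one-state STW.

A finite sample is a finite union of STWs, each defined on one tree. What happens when the parts are arbitrary STWs? In particular, *can one decide whether two STWs are consistent with each other?* To our knowledge, this question has not been considered.

Neighbouring results suggest a positive answer. Two subsequential word transducers have a common extension exactly when their union is subsequential, which is decidable by Choffrut's theorem [2]. Determinizability remains decidable when output is added on both sides [11]. Look-ahead removal is decidable for linear tree-to-tree transducers, also when a deterministic top-down automaton may check the domain [6]. Equivalence of deterministic top-down tree-to-word transducers is decidable even with copying [12]. Extracting a deterministic transducer from a nondeterministic *relation* is undecidable [1], but in our problem every specified input has only one admissible output.

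Nevertheless, the answer is negative, and this is our first contribution. The union of two domains need not be path-closed, so the outputs no longer determine how they should be divided among the children of a node. These choices suffice to monitor a queue machine. Our second contribution is the exact boundary: merging is tractable for two transducers with one output letter, and becomes undecidable if either a letter or a transducer is added.

The reductions use two known devices. Tests are launched on separate branches, as in the forking counter machines of Lincoln et al. [5]. Control states are stored in counter values, as in the robot games of Niskanen et al. [10]. The main work is to express the required tests by the mere existence of a common extension.

## 2 Sequential top-down tree-to-word transducers

**Words and Trees** We write $\Delta^*$ for the words over $\Delta$, $\varepsilon$ for the empty word, and $T_\Sigma$ for the trees over a ranked alphabet $\Sigma$. A *path* is a sequence of steps $(f,j)$, each leading from a node labelled $f$ to its $j$-th child. An *example* is a pair in $T_\Sigma\times\Delta^*$, and a *sample* is a finite set of examples. A *transformation* is a partial function from trees to words, identified with its set of examples.

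**Transducers** An STW $M$ has finitely many states, an initial rule $u\cdot q_0\cdot v$, and at most one rule
$$\delta(q,f)=w_0\cdot q_1\cdot w_1\cdots q_n\cdot w_n$$
for each state $q$ and symbol $f$ of rank $n$. Here the $q_j$ are states and $u,v,w_j\in\Delta^*$. Its semantics is
$$[\![M]\!]_q(f(t_1,\dots,t_n))=w_0\,[\![M]\!]_{q_1}(t_1)\,w_1\cdots[\![M]\!]_{q_n}(t_n)\,w_n,\qquad [\![M]\!](t)=u\,[\![M]\!]_{q_0}(t)\,v.$$
The result is undefined if a required rule is missing. The class of transformations $[\![M]\!]$ is $\mathcal{STW}$. We write $M^p$ for the transformation of the state reached along the path $p$. A transducer or a state *contains* a set of examples if its transformation does.

A set of examples, finite or not, is *consistent* if some STW contains it. The words of the initial rule can be moved into the rules of a fresh state used only at the root. This gives three facts.

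**(F₁)** The transformations in $\mathcal{STW}$ are exactly those of the form $[\![M]\!]_q$.

**(F₂)** A finite union of sets of examples, no two of which share a root symbol, is consistent iff each set is. Injectively renaming the symbols at the root does not affect consistency.

**(F₃)** A set of examples $(f(t_1,\dots,t_n),w)$ with a fixed root $f$ of rank $n\ge1$ is consistent iff there are $\varphi_1,\dots,\varphi_n\in\mathcal{STW}$ with $w=\varphi_1(t_1)\cdots\varphi_n(t_n)$ for all of them.

**Merging** A *merge* of $M_1,\dots,M_k$ is an STW containing $[\![M_1]\!]\cup\dots\cup[\![M_k]\!]$. Its behaviour on other trees is unconstrained. The transducers are *mergeable* if they have a merge. A *conflict* is an inconsistent sample included in their union.

*Example 1.* Let $M_1$ be defined on the trees over a symbol $f$ and a leaf $e_1$, and print one letter $a$ for each $f$. Let $M_2$ be defined on the trees over $f$ and another leaf $e_2$, and print nothing.

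If $f$ is unary, there is no conflict. There is no merge either, since it would have to print all of $a^n$ at the leaf of $f^n(e_1)$. If $f$ is binary, there is a merge: print $a$ at every leaf $e_1$ that is not the leftmost leaf of the tree.

Our main result is the following.

**Theorem 2.** *Fix $k\ge2$ and a nonempty alphabet $\Delta$. Mergeability of $k$ STWs with output alphabet $\Delta$ is decidable in polynomial time if $k=2$ and $|\Delta|=1$. In every other case it is undecidable, even for transducers with pairwise disjoint domains.*

Adding transducers defined only on fresh leaves does not affect mergeability. Neither does enlarging $\Delta$, since the new letters can be erased from a merge. It therefore suffices to treat $(k,|\Delta|)=(2,2)$, $(2,1)$ and $(3,1)$. These are Theorems 3, 10 and 12.

## 3 An Undecidability Theorem for Two STWs

A *queue machine* $A$ has a finite set $S$ of states, an initial state $s_0$, final states $F\subseteq S$, a nonempty initial queue $z_0\in\{0,1\}^*$, and a function $\theta:S\times\{0,1\}\to S\times\{0,1\}^*$. It moves from $(s,xz)$ to $(s',zw)$ when $\theta(s,x)=(s',w)$.

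The machine *accepts in $n$ steps* if $n$ is the first time at which its state is final and its queue is nonempty. If it does not accept, it *rejects* if its queue becomes empty, and *diverges* otherwise. By rotating the tape through the queue, such a machine can simulate any Turing machine on a given input, preserving the three outcomes (see the Post machines of [7]).

**Theorem 3.** *From a queue machine $A$ one can construct STWs $M_1,M_2$ with disjoint domains, a fixed input alphabet and output alphabet $\{a,b\}$, such that:*

1. *if $A$ rejects, they are mergeable;*
2. *if $A$ diverges, they have neither a merge nor a conflict;*
3. *if $A$ accepts in $n$ steps, they have a conflict, and every conflict has at least $n$ examples.*

**Windows** A merge may postpone output while it does not know which domain its input belongs to. The next lemma identifies the postponed part. A transformation is *rigid* if its range contains the words $a$ and $b$.

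**Lemma 4.** *Let $\alpha$ be rigid, and suppose $X\varphi(t)Y=u\,\alpha(t)\,v$ for all $t\in dom(\alpha)$. Then there are words $u',v'$ with $u=Xu'$, $v=v'Y$, and $\varphi(t)=u'\alpha(t)v'$ for all $t\in dom(\alpha)$.*

*Proof.* The word $X$ is a prefix of both $uav$ and $ubv$, hence of $u$. Symmetrically, $Y$ is a suffix of $v$. Now cancel $X$ and $Y$. □

A *window* is a tuple of words $\omega=(u_1,v_1,u_2,v_2)$. A *subwindow* is obtained by replacing each $u_i$ by a suffix and each $v_i$ by a prefix. A *test* is a pair $\alpha=(\alpha_1,\alpha_2)$ of transformations in $\mathcal{STW}$ with finite disjoint domains. The window $\omega$ *passes* $\alpha$ if the sample
$$\omega\cdot\alpha=\{(t,\,u_i\,\alpha_i(t)\,v_i)\mid i\in\{1,2\},\ t\in dom(\alpha_i)\}$$
is consistent. A property of windows is *testable* if it is equivalent to passing a test none of whose input trees is a single leaf.

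We use a shared leaf $o$, and leaves $e_i,a_i,b_i$ that occur only in the $i$-th component. Adding the examples $(a_i,a)$ and $(b_i,b)$ to each $\alpha_i$ in such a test gives a test $\alpha^+$ with rigid components. By (F₂), it is passed by the same windows.

**Lemma 5.** *Let $\{i,j\}=\{1,2\}$ and $c,d\in\{a,b\}^*$. The following properties are testable:*

1. *$u_i$ is a prefix of $u_j\,d\,v_j$;*
2. *$v_i$ is a suffix of $u_j\,d\,v_j$;*
3. *$c$ is a factor of $u_j\,d\,v_j$;*
4. *the conjunction of two testable properties;*
5. *some subwindow of $(u_1,v_1,u_2c,v_2)$ has a given testable property.*

*Proof.* Let $\beta_c=\{o\mapsto c,\ a_i\mapsto a,\ b_i\mapsto b\}$. In each case, $g$ is a fresh symbol and $\varphi_1,\varphi_2,\dots$ are the factors in (F₃).

(1) Take $\alpha_i(g(t,e_i))=\beta_\varepsilon(t)$ and $\alpha_j(g(o,e_j))=d$. If the window passes, then $\varphi_1(t)\varphi_2(e_i)=u_i\beta_\varepsilon(t)v_i$. By Lemma 4 with $X=\varepsilon$, the word $\varphi_1(o)$ begins with $u_i$. Hence so does $u_jdv_j=\varphi_1(o)\varphi_2(e_j)$. Conversely, if $u_jdv_j=u_iw$, take $\varphi_1=u_i\beta_\varepsilon$, $\varphi_2(e_i)=v_i$ and $\varphi_2(e_j)=w$.

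(2) This is the mirror image of (1).

(3) Take $\alpha_i(g(e_i,t,e_i))=\beta_c(t)$ and $\alpha_j(g(e_j,o,e_j))=d$. If the window passes, Lemma 4 shows that $c$ is a factor of $\varphi_2(o)$, which is a factor of $u_jdv_j$. Conversely, take $\varphi_2=\beta_c$ and let $\varphi_1,\varphi_3$ print the remaining words on $e_1$ and $e_2$.

(4) Rename the root symbols apart, take componentwise unions, and use (F₂).

(5) Let $\alpha$ test the given property. Take
$$g(e_1,t,e_1)\mapsto\alpha_1^+(t),\qquad g(e_2,t,e_2)\mapsto c\,\alpha_2^+(t).$$
If the window passes, Lemma 4, applied to each component, shows that $\varphi_2$ contains $\omega'\cdot\alpha^+$ for a subwindow $\omega'$ of $(u_1,v_1,u_2c,v_2)$. Conversely, if such a subwindow passes $\alpha$, choose $\varphi_2$ containing $\omega'\cdot\alpha^+$ and let $\varphi_1,\varphi_3$ print the parts that were cut off. □

**The Two Transducers** Let $h$ be the morphism with $h(0)=aa$ and $h(1)=ab$. A word $bb\,h(z)$ contains $bb$ only at its beginning. For $q=(s,x)\in S\times\{0,1\}$, Lemma 5 gives a test $\alpha^q$, made rigid as above, for the conjunction of the following conditions.

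**(T₁)** $bb$ is a factor of $u_1\,a\,v_1$.

**(T₂)** $v_2$ is a suffix of $u_1\,babb\,v_1$.

**(T₃)** There is a subwindow $(u_1',v_1',u_2',v_2')$ of $(u_1,\,v_1,\,u_2h(1-x),\,v_2)$ such that $u_2'$ is a prefix of $u_1'\,h(1-x)\,v_1'$ and $bb$ is a factor of $u_2'\,a\,v_2'$.

**(T₄)** If $s\in F$, then $v_2$ is a suffix of $u_1\,aa\,v_1$.

There are only four different tests, so their input alphabet does not depend on $A$.

Let $f_0,f_1$ be fresh symbols of rank 3. The transducer $M_i$ has the states $(s,x)$, a state $\mathit{skip}$ defined only by $e_i\mapsto\varepsilon$, and auxiliary states for the tests. On trees whose root is neither $f_0$ nor $f_1$, the state $q=(s,x)$ computes $\alpha_i^q$. If $\theta(s,x)=(s',w)$, its other rules are, for $x'\in\{0,1\}$,
$$\begin{aligned}
\delta_1((s,x),f_{x'})&=\mathit{skip}\cdot h(w)\cdot(s',x')\cdot bab\cdot\mathit{skip},\\
\delta_2((s,x),f_{x'})&=\mathit{skip}\cdot h(x)\cdot(s',x')\cdot bab\cdot\mathit{skip}.
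\end{aligned}$$
With $y_0$ the first letter of $z_0$, the initial rules are
$$\mathit{init}_1=bb\,h(z_0)\cdot(s_0,y_0),\qquad \mathit{init}_2=bb\cdot(s_0,y_0)\cdot babb.$$

Informally, the input guesses the letters read by $A$. On the left, $M_1$ prints what enters the queue and $M_2$ prints what is claimed to leave it. By (T₁), a merge must postpone all the left output of $M_1$, unless it postpones four letters of its right output. Conditions (T₂) and (T₃) let it start postponing right output only at a wrong guess.

A *guess* of depth $n$ is a binary word $y=y_0y_1\cdots y_n$. It determines states and words by $\theta(s_j,y_j)=(s_{j+1},w_j)$, a state $q_y=(s_n,y_n)$, and contexts
$$C_{i,y}=f_{y_1}(e_i,\ \cdots f_{y_n}(e_i,\square,e_i)\cdots,\ e_i).$$
The examples of $M_i$ are exactly the pairs $\big(C_{i,y}[t],\ U_i\,\alpha_i^{q_y}(t)\,V_i\big)$, where
$$\begin{aligned}
U_1&=bb\,h(z_0w_0\cdots w_{n-1}),&V_1&=(bab)^n,\\
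U_2&=bb\,h(y_0\cdots y_{n-1}),&V_2&=(bab)^{n+1}b.
\end{aligned}$$
In particular, the two domains are disjoint. Let $E_y$ be the set of examples of $M_1$ and $M_2$ with guess $y$. These finite sets partition $[\![M_1]\!]\cup[\![M_2]\!]$.

The guess $y$ is *correct* if, for every $j\le n$, the queue of $A$ after $j$ steps begins with $y_j$. There is at most one correct guess of each depth. If $n=0$ or $y_0\cdots y_{n-1}$ is correct, then after $n$ steps $A$ is in a configuration $(s_n,z)$, and
$$U_1=U_2\,h(z).\tag{1}$$

**Correct Guesses** We first show that a merge has no freedom along the true run of $A$.

**Lemma 6.** *Let $y$ be a correct guess of depth $n$, and let $p=(f_{y_1},2)\cdots(f_{y_n},2)$. If an STW $N$ contains $E_{y'}$ for every guess $y'$ that is a prefix of $y$, then $s_n\notin F$ and $N^p(a_1)=U_1a$.*

*Proof.* There are words $X_i,Y_i$ with $[\![N]\!](C_{i,y}[t])=X_i\,N^p(t)\,Y_i$. By Lemma 4, we have $U_i=X_iu_i$ and $V_i=v_iY_i$, and $N^p$ contains $\omega\cdot\alpha^{q_y}$ for $\omega=(u_1,v_1,u_2,v_2)$. Thus $\omega$ satisfies (T₁)–(T₄) with $s=s_n$ and $x=y_n$. Both $v_1$ and $v_2$ are prefixes of $bab\,bab\cdots$, which contains neither $aa$ nor $bbb$.

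We prove $v_1=\varepsilon$ by induction on $n$. First, $|v_1|\le3$. For $n=0$ this holds because $V_1=\varepsilon$. For $n>0$ it follows from the induction hypothesis, since one more step lengthens $V_1$ by three letters and does not shorten $Y_1$.

Take the subwindow given by (T₃), and suppose that $bb$ occurs in $u_2'$. As $u_2'$ is a suffix of $U_2h(1-x)$, it is this entire word. It is a prefix of $u_1'h(1-x)v_1'$, and $h(1-x)$ begins with $a$. So $u_1'$ begins with $bb$, which forces $u_1'=U_1$. But $U_1$ begins with $U_2h(x)$, by (1) and correctness. This is a contradiction. Hence $bb$ occurs in $v_2'$, and $v_2$ begins with $babb$.

Now suppose $v_1\ne\varepsilon$. Then $bb\,v_1$ begins with $bbb$, so (T₂) forces $v_2$ to be a suffix of $b\,v_1$. The word $b\,v_1$ has length at most 4 and begins with $bb$, whereas $v_2$ has length at least 4 and begins with $ba$. This contradiction completes the induction.

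Since $v_1=\varepsilon$ and $v_2$ cannot end with $aa$, (T₄) gives $s_n\notin F$. By (T₁), $u_1$ contains $bb$, so $u_1=U_1$. Therefore $N^p(a_1)=u_1av_1=U_1a$. □

**Wrong Guesses** Conversely, a single wrong guess, or a single omitted test, allows the postponed output to stay bounded from then on.

**Lemma 7.** *Let $m\ge1$, and suppose that $A$ does not accept in fewer than $m$ steps. Then some STW contains $E_y$ for every guess $y$, except possibly the correct guess of depth $m$.*

*Proof.* A guess has type I if it is correct and has depth less than $m$. It has type II if it does not have type I but extends a guess of type I by one letter. All other guesses have type III. Assign windows $\omega_y$ as follows:
$$\text{I: }(U_1,\varepsilon,U_2,babb),\qquad \text{II: }(U_1,bab,U_2,bab),\qquad \text{III: }(\varepsilon,babb,\varepsilon,babb).$$

All these windows satisfy (T₁) and (T₂). Condition (T₄) holds for types II and III because $v_1=v_2$, and for type I because $s_n\notin F$. For types I and III, the subwindow $(\varepsilon,\varepsilon,\varepsilon,babb)$ witnesses (T₃).

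If $y$ has type II and is not correct, the queue $z$ in (1) is empty or begins with $1-y_n$. In both cases $U_2h(1-y_n)$ is a prefix of $U_1h(1-y_n)$, so (T₃) holds with nothing cut off. Thus $\omega_y$ passes $\alpha^{q_y}$, unless $y$ is correct of depth $m$.

Extending a guess by one letter $x'$ leads from type I to I or II, and from II or III to III. In each of these four cases, if $\omega_y=(u_1,v_1,u_2,v_2)$, then $\omega_{yx'}$ is a subwindow of
$$\big(u_1h(w_n),\ bab\,v_1,\ u_2h(y_n),\ bab\,v_2\big).\tag{2}$$

We build an STW $N$ that remembers $y$ for types I and II, and only $q_y$ for type III. This takes finitely many states. Its initial rule prints nothing. On $f_{x'}$ it sends the state for $yx'$ to the middle child. At the two outer children it prints, on the leaf $e_i$, the prefix and the suffix cut off from the $i$-th pair of words in (2). On other root symbols it acts as an STW containing $\omega_y\cdot\alpha^{q_y}$, if there is one.

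By induction on the depth of $y$, the words $X_i,Y_i$ that $N$ prints around the hole of $C_{i,y}$ satisfy $X_iu_i=U_i$ and $v_iY_i=V_i$. So $N$ contains $E_y$ whenever $\omega_y$ passes $\alpha^{q_y}$. □

*Proof of Theorem 3.* If $A$ rejects, there is no correct guess of depth $m$ for large $m$, and Lemma 7 gives a merge.

If $A$ diverges, each sample meets only finitely many sets $E_y$, so by Lemma 7 there is no conflict. There are correct guesses of every depth $n$, and $|U_1|\ge2n$ for them by (1). By Lemma 6, a merge would print arbitrarily long words on the leaf $a_1$, which is impossible.

If $A$ accepts in $n$ steps, the sets $E_y$ for the correct guesses of depth at most $n$ together form a conflict, by Lemma 6. By Lemma 7, every conflict meets $E_y$ for the correct guess of each depth $1,\dots,n$. □

**Corollary 8.** *For pairs of STWs with disjoint domains and two output letters:*

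1. *no decidable set contains all mergeable pairs and no pair that has a conflict;*
2. *being mergeable and having a conflict are both $\Sigma_1^0$-complete;*
3. *there is no computable bound on the size of a smallest merge, or on the number of examples in a smallest conflict.*

*Proof.* The accepting and the rejecting machines form recursively inseparable $\Sigma_1^0$-complete sets. This gives (1) and hardness in (2). The inclusion $[\![M]\!]\subseteq[\![N]\!]$ is decidable: restrict $N$ to the domain of $M$ by a product construction and test equivalence [13]. Consistency of a sample is decidable too [4, Theorem 8]. So both merges and conflicts can be found by enumeration.

For (3), a computable bound on merges would decide mergeability. A computable bound on conflicts would bound the running time of accepting machines. □

## 4 Merging with One Output Letter

We now identify $a^n$ with $n$, so that concatenation becomes addition. Let $\mathbf 1=(1,\dots,1)$. A transformation is *reduced* if it takes the value 0. For a tuple $\tau=(\tau_1,\dots,\tau_k)$ of reduced transformations and $d\in\mathbb N^k$, put
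$$d+\tau=\{(t,\ d_i+\tau_i(t))\mid 1\le i\le k,\ t\in dom(\tau_i)\}.$$
The vector $d$ plays the role of a window. A given state contains $d+\tau$ for at most one $d$.

**Lemma 9.** *Suppose that, on trees with root $f$, each $\tau_i$ is given by $f(t_1,\dots,t_n)\mapsto c_i+\sum_j\tau_i^j(t_j)$, with all $\tau_i^j$ reduced. Let the rule of an STW $N$ for $(q,f)$ print $m$ letters and call $q_1,\dots,q_n$. Then $q$ contains the examples of $d+\tau$ with root $f$ iff there are $d^1,\dots,d^n\in\mathbb N^k$ such that each $q_j$ contains $d^j+\tau^j$ and*
$$d+c=m\mathbf 1+d^1+\dots+d^n.\tag{3}$$

*Proof.* For necessity, fix $i$, choose trees $t_j$ with $\tau_i^j(t_j)=0$, and put $d_i^j=[\![N]\!]_{q_j}(t_j)$. Evaluating on $f(t_1,\dots,t_n)$ gives (3). Varying one $t_j$ at a time gives the containments. Sufficiency follows by addition. □

### 4.1 Two Transducers

**Theorem 10.** *Mergeability of two STWs with one output letter is decidable in polynomial time.*

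**Common Rules** If either domain is empty, there is a merge. Otherwise, remove the states with empty domain and the rules calling them. The least output $\mu(q)$ of a state is attained on a tree in which no state repeats along a branch. It can therefore be computed in polynomial time, with numbers written in binary.

Replace the number $c$ of letters in each rule by $c+\sum_j\mu(q_j)-\mu(q)\ge0$, and add $\mu(q_0)$ letters to the initial rule. The transformations of $M_1,M_2$ are unchanged, and all their states are now reduced. Let $d^0\in\mathbb N^2$ count the letters in the two initial rules.

A pair of states $\pi=(q_1,q_2)$ defines a pair $\tau_\pi$ of transformations. If both states have a rule for $f$, these form a *common rule* $\rho$ at $\pi$, with an output vector $c\in\mathbb N^2$ and child pairs $\pi_1,\dots,\pi_n$. We keep only the pairs reachable by common rules from the initial pair $\pi_0$.

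A pair is *joint* if its two domains intersect, and *split* otherwise. A common rule at a split pair has at least one split child. For a joint pair, choose a common tree $t$ and put
$$\kappa(\pi)=[\![M_2]\!]_{q_2}(t)-[\![M_1]\!]_{q_1}(t).$$
These numbers are computed during the usual emptiness test for the product automaton, without expanding the trees. Write $\partial d=d_1-d_2$. If $\pi$ is joint and $d+\tau_\pi$ is consistent, then $\partial d=\kappa(\pi)$.

The *weight* of a common rule is
$$w(\rho)=\partial c-\sum_{j:\ \pi_j\text{ joint}}\kappa(\pi_j).$$
Let $G$ be the following graph on split pairs. Each common rule at a split pair $\pi$ with exactly one split child position gives an edge of weight $w(\rho)$ from $\pi$ to that child.

**Lemma 11.** *$M_1$ and $M_2$ are mergeable iff the following conditions hold.*

**(U₁)** *$\kappa(\pi)+w(\rho)=0$ for every common rule $\rho$ at $\pi$ without split children, and $\partial d^0=\kappa(\pi_0)$ if $\pi_0$ is joint.*

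**(U₂)** *Every directed cycle of $G$ has weight zero.*

**(U₃)** *There are vectors $b(\pi)\in\mathbb N^2$ with $b(\pi_0)\le d^0$, with $\partial b(\pi)=\kappa(\pi)$ for joint $\pi$, and with $b(\pi)+c\ge\sum_jb(\pi_j)$ for every common rule.*

*Proof.* Let $N$ be a merge, whose initial rule prints nothing by (F₁). Let $\Gamma$ be the set of $(\pi,d)$ such that some state of $N$ contains $d+\tau_\pi$. It is finite and contains $(\pi_0,d^0)$. By Lemma 9, for each $(\pi,d)\in\Gamma$ and each common rule at $\pi$, equation (3) holds with all $(\pi_j,d^j)\in\Gamma$. In particular, every pair occurs in $\Gamma$, and
$$\partial d+w(\rho)=\sum_{j:\ \pi_j\text{ split}}\partial d^j.$$
This gives (U₁). It also gives (U₂), since repeating a cycle of nonzero weight would make $\Gamma$ infinite. For (U₃), let $b(\pi)$ be the componentwise minimum of the vectors $d$ with $(\pi,d)\in\Gamma$.

Conversely, assume the three conditions. We generate a set $\Gamma$ from $(\pi_0,d^0)$, maintaining $d\ge b(\pi)$, and $\partial d=\kappa(\pi)$ for joint $\pi$. Given $(\pi,d)$ and a common rule $\rho$, write
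$$d+c-\sum_jb(\pi_j)=m\mathbf 1+e,$$
where $m\in\mathbb N$ and $e\in\mathbb N^2$ has a zero coordinate. This is possible by (U₃). If there is no split child, then $e=0$ by (U₁). Otherwise, divide $e$ among the split children as evenly as possible. Let $d^j$ be $b(\pi_j)$ plus the share of child $j$, if any, and add $(\pi_j,d^j)$ to $\Gamma$. Then (3) holds.

We show that $\Gamma$ is finite. Apart from the initial one, its elements are determined by $\pi$ and $\sigma=\partial(d-b(\pi))$. We have $\partial e=\sigma+w'(\rho)$, where
$$w'(\rho)=\partial\Big(b(\pi)+c-\sum_jb(\pi_j)\Big).$$
On an edge $\pi\to\pi'$ of $G$, this equals $w(\rho)+\partial b(\pi)-\partial b(\pi')$. So cycles have zero weight for $w'$ as well. If there are $P$ pairs and $|w'|\le C$, then $\sigma$ changes by at most $PC$ along any walk in $G$.

Let $D$ be the maximum of $(P+1)C+1$ and the initial value of $|\sigma|$. By induction, $|\sigma|\le D$ after every step that does not follow an edge of $G$. Indeed, such a step is of one of three kinds:

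- it enters a joint pair, giving $\sigma=0$;
- it leaves a joint pair, giving $|\sigma|\le C$;
- it divides $e$ among at least two children, giving $|\sigma|\le(D+PC+C+1)/2\le D$.

Hence $|\sigma|\le D+PC$ throughout.

Use the elements of $\Gamma$ as states, alongside those of $M_1$ and $M_2$. For a common rule, $(\pi,d)$ prints $m$ letters and calls the $(\pi_j,d^j)$. If only $q_i$ has a rule for a symbol, $(\pi,d)$ uses that rule with $d_i$ additional letters. By induction on trees, $(\pi,d)$ contains $d+\tau_\pi$. Starting in $(\pi_0,d^0)$ gives a merge. □

*Proof of Theorem 10.* Condition (U₁) is checked directly. For (U₂), check that in each strongly connected component the weights are differences of a potential on the vertices.

Apart from its upper bound, (U₃) is a system in $2P$ nonnegative unknowns with constraints of the form "$x\ge$ a constant plus a sum of unknowns". Iterate these constraints from zero. After $r$ rounds, each unknown has the largest value given by an unfolding of the constraints of depth at most $r$. If the system is solvable, the part of an unfolding between two occurrences of the same unknown on a branch contributes at most 0, and can be removed. Thus $2P$ rounds reach the least solution, if there is one. The numbers involved have polynomially many bits. It remains to check that the result is a solution and that $b(\pi_0)\le d^0$. □

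### 4.2 Three Transducers

**Theorem 12.** *Mergeability of three STWs with one output letter and pairwise disjoint domains is undecidable.*

We first build tests for linear inequalities. We use them to confine the postponed output to a plane, in which we simulate two counters.

**Tests** In this section a *test* is a triple $\alpha$ of reduced transformations in $\mathcal{STW}$ with finite domains, not necessarily disjoint. The set $\{d\in\mathbb N^3\mid d+\alpha\text{ is consistent}\}$ is then *testable*. It is closed under adding $\mathbf 1$. Sums of sets are taken elementwise. For $W\subseteq\mathbb N^r$ and $c\in\mathbb N^r$, put $W\ominus c=\{d\in\mathbb N^r\mid d+c\in W\}$.

**Lemma 13.** *For $i\ne j$ and $n\in\mathbb N$, the set $\{d\in\mathbb N^3\mid d_i=d_j+n\}$ is testable. Testable sets are closed under $\cap$, $+$ and $\ominus\,c$.*

*Proof.* With $l$ the third index, take $\alpha_i=\{o\mapsto0\}$, $\alpha_j=\{o\mapsto n,\ e_j\mapsto0\}$ and $\alpha_l=\{e_l\mapsto0\}$. Intersection follows from (F₂). For sums, take $g(t,t')\mapsto\alpha_i(t)+\alpha_i'(t')$ and apply Lemma 9. For $\ominus\,c$, take $c_i+\alpha_i$ and make it reduced by mapping a fresh leaf, different for each $i$, to 0. □

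For $n\in\mathbb N$, let $\gamma_n(z)=nz$ if $z\ge0$, and $\gamma_n(z)=(n+1)|z|$ if $z<0$.

**Lemma 14.** *For $p,q\in\mathbb N$ and $c\in\mathbb Z$, the following set is testable:*
$$C(p,q,c)=\{d\in\mathbb N^3\mid d_1+c\ge\gamma_p(d_2-d_1)+\gamma_q(d_3-d_2)\}.$$

*Proof.* For $\{i,j,l\}=\{1,2,3\}$, let
$$S_l(p,q)=\{d\in\mathbb N^3\mid d_i=d_j,\ \ d_i\ge p(d_l-d_i),\ \ d_l\ge q(d_i-d_l)\}.$$
The sets $S_l(0,0)$ are testable. We claim that
$$S_l(q+1,p)=S_l(0,0)\cap\big(S_i(p,q)+S_j(0,0)\big).$$
By symmetry, take $(i,j,l)=(1,2,3)$. Let $d_1=d_2$ and $g=|d_3-d_1|$. If $d_3\ge d_1$, a decomposition of $d$ in the sum must have the form
$$(m,m+g,m+g)+(n+g,n,n+g),\qquad m\ge qg,\ n\ge0.$$
One exists iff $d_1\ge(q+1)g$. If $d_3<d_1$, it must have the form
$$(m+g,m,m)+(n,n+g,n),\qquad m\ge pg,\ n\ge0.$$
One exists iff $d_3\ge pg$. This proves the claim. Two applications lead from the parameters $(n,n)$ to $(n+1,n+1)$, so all the sets $S_l(n,n)$ are testable.

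Now $S_1(p,p)$ consists of the integer vectors with $d_2=d_3$ and $d_1\ge\gamma_p(d_2-d_1)$. Likewise, $S_3(q,q)$ consists of those with $d_1=d_2$ and $d_1\ge\gamma_q(d_3-d_2)$. In both cases nonnegativity is automatic. Their sum therefore consists of all integer vectors satisfying the inequality of $C(p,q,0)$, and equals that set.

For $c>0$, we have $C(p,q,c)=C(p,q,0)\ominus c\mathbf 1$. For $c<0$, add $|c|$ copies of $\mathbf 1+\mathbb N\mathbf 1$ to $C(p,q,0)$. The set $\mathbf 1+\mathbb N\mathbf 1$ is testable, being the sum of the three sets $\{d\mid d_i=d_j+1=d_l+1\}$. □

**Sets in the Plane** Let $\mathcal P$ be the least class of subsets of $\mathbb N^2$ that contains the half-planes $\{(x,y)\mid\lambda x+\mu y\le c\}$, for $\lambda,\mu,c\in\mathbb Z$, and is closed under $\cap$, $+$ and $\ominus$. For a parameter $B\in\mathbb N$, define the linear maps
$$\ell(d)=d_1-B(d_3-d_1),\qquad \iota(x,y)=B(x+y)\mathbf 1+(0,\,x,\,x+y).$$
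Then $\iota$ is injective, $\ell\circ\iota=0$ and $\ell(\mathbf 1)=1$.

**Lemma 15.** *For every $X\in\mathcal P$ and all sufficiently large $B$, there is a testable set $\widehat X$ on which $\ell\ge0$, and whose elements with $\ell=0$ are exactly those of $\iota(X)$.*

*Proof.* We have $\gamma_B(z)\ge Bz$, with equality iff $z\ge0$. Hence $H=C(B,B,0)$ works for $X=\mathbb N^2$. For a half-plane, take $H\cap C(B+\lambda,B+\mu,c)$, where $B\ge|\lambda|,|\mu|$. For $X\cap Y$, $X+Y$ and $X\ominus c$, take respectively $\widehat X\cap\widehat Y$, $\widehat X+\widehat Y$ and $H\cap(\widehat X\ominus\iota(c))$. In the case of a sum, $\ell$ vanishes only if it vanishes on both summands. □

**Lemma 16.** *The class $\mathcal P$ contains $\mathbb N(1,0)$, $\mathbb N(0,1)$, every set $\mathbb Nv$ where $v\in\mathbb N^2$ has positive coordinates, and every finite subset of $\mathbb N^2$.*

*Proof.* If $v$ has coprime coordinates, $\mathbb Nv$ is an intersection of two half-planes. For coprime $p,q\ge1$ and $K\ge1$,
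$$\mathbb N(Kp,Kq)=\mathbb N(p,q)\cap\big(\mathbb N(1,0)+\mathbb N(1,Kq)\big).$$

Next, let $v=(p,q)\in\mathbb N^2$. Choose $L\ge0$ with $\gcd(1+p,L+q)=1$, and put $u=(1,L)$. The sets $\{0,u\}$ and $\{0,u+v\}$ are in $\mathcal P$, by bounding $x$ on $\mathbb Nu$ and $\mathbb N(u+v)$. Their sum, restricted to $1\le x\le1+p$, is $\{u,u+v\}$. Applying $\ominus\,u$ gives $\{0,v\}$.

Finally, let $Z$ be finite, and let $L\ge1$ exceed all its first coordinates. Then
$$Z=\Big(\Big(\sum_{v\in Z}\{0,\ v+(L,0)\}\Big)\cap\{L\le x<2L\}\Big)\ominus(L,0).\qquad\square$$

**Guarded Systems** A *guarded system* is a finite directed graph with an initial node $\nu_0$. Each node $\nu$ has a guard $X_\nu\in\mathcal P$, and each edge has a label $(c,Y)\in\mathbb N^2\times\mathcal P$.

A *position* is a pair $(\nu,z)$ with $z\in X_\nu$. Along an edge $\nu\to\nu'$ labelled $(c,Y)$, it may move to any position $(\nu',z')$ with $z+c-z'\in Y$. An *invariant* is a set of positions containing $(\nu_0,0)$, each of which can move along *every* outgoing edge to *some* position of the set.

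**Lemma 17.** *From a guarded system one can construct three STWs, with one output letter and pairwise disjoint domains, that are mergeable iff the system has a finite invariant.*

*Proof.* Fix $B$ large enough for all the sets $X$ in the system, and let $\alpha^X$ be a test for $\widehat X$. For each node $\nu$, the transducer $M_i$ has a state computing a reduced transformation $\tau_i^\nu$. It consists of $\alpha_i^{X_\nu}$ together with the examples
$$f_\eta(t,t')\ \mapsto\ \iota(c)_i+\alpha_i^Y(t)+\tau_i^{\nu'}(t')$$
for each edge $\eta:\nu\to\nu'$ labelled $(c,Y)$, where $f_\eta$ is fresh. At the root, $M_i$ computes $g(e_i,t)\mapsto\tau_i^{\nu_0}(t)$. The leaves $e_i$ make the domains disjoint.

Let $N$ be a merge, whose initial rule prints nothing. Let $\Gamma$ be the finite set of $(\nu,z)$, with $z\in\mathbb N^2$, such that some state of $N$ contains $\iota(z)+\tau^\nu$. Its elements are positions, since they satisfy $\iota(z)\in\widehat{X_\nu}$. Lemma 9, applied at the root with $d=c=0$, gives $(\nu_0,0)\in\Gamma$.

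For $(\nu,z)\in\Gamma$ and an edge as above, Lemma 9 gives
$$\iota(z+c)=m\mathbf 1+d+d',$$
where $d\in\widehat Y$ and some state contains $d'+\tau^{\nu'}$. In particular $d'\in\widehat{X_{\nu'}}$. Applying $\ell$ gives $0=m+\ell(d)+\ell(d')$, so all three terms vanish. Hence $d\in\iota(Y)$, and $d'=\iota(z')$ with $(\nu',z')\in\Gamma$. Thus $\Gamma$ is an invariant.

Conversely, use a finite invariant as a set of states. On the root symbols of $\alpha^{X_\nu}$, the state $(\nu,z)$ acts as an STW containing $\iota(z)+\alpha^{X_\nu}$. For each $f_\eta$, choose a move to $(\nu',z')$ within the invariant. Send $(\nu',z')$ to the second child, and a state containing $\iota(z+c-z')+\alpha^Y$ to the first. By induction on trees, $(\nu,z)$ contains $\iota(z)+\tau^\nu$. Adding the rule for $g$ gives a merge. □

*Proof of Theorem 12.* Halting is undecidable for deterministic two-counter machines started with zero counters [9]. Replace halting by an idle cycle. It is then undecidable whether the run visits finitely many configurations. Indeed, a machine visiting infinitely many does not halt, and any other machine can be simulated until a configuration repeats.

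Write transitions as $(s,j_1,j_2,s')$, where $j_i\in\{-1,0,1\}$ is added to counter $i$. By inserting states, we may assume that $s\ne s'$. We may also assume that the zero branches of tests on counter $i$ enter a set $Z_i$ of states that are entered in no other way. The successor of a configuration is then the unique result $(s,n_1,n_2)$ of a transition that has nonnegative counters and satisfies
$$s\in Z_i\ \Longrightarrow\ n_i=0\qquad(i=1,2).\tag{4}$$

Name the states by distinct numbers of the form $2^j-1$, the initial state being 0. Let $K$ exceed twice the largest name. Put $r_1=(K,K)$, $r_2=(2K,K)$ and $O=\{(s,s)\mid s\text{ a state}\}$. Encode configurations injectively by
$$\langle s,n_1,n_2\rangle=(s,s)+n_1r_1+n_2r_2.$$
Let $V$ be the set of vectors $(s'-s,s'-s)+j_1r_1+j_2r_2$ given by the transitions, and let $c\in\mathbb N^2$ dominate all of them.

Consider the following system, with initial node $\mathit{run}$ and $i\in\{1,2\}$. Its sets belong to $\mathcal P$ by Lemma 16.

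| Node | Guard | Outgoing edges |
|---|---|---|
| $\mathit{run}$ | $O+\mathbb Nr_1+\mathbb Nr_2$ | $(c,\ c-V)$ to $\mathit{run}$; $(0,\mathbb Nr_{3-i})$ to $\mathit{check}_i$ |
| $\mathit{check}_i$ | $O+\mathbb Nr_i$ | $(0,\mathbb N(1,0))$ to $\mathit{half}_i$ |
| $\mathit{half}_i$ | $\big(O\cup\{(s,s+K):s\notin Z_i\}\big)+\mathbb N(K,2K)$ | $(0,\mathbb N(0,1))$ to $\mathit{diag}_i$ |
| $\mathit{diag}_i$ | $\mathbb N(1,1)$ | $(0,\mathbb N(1,0))$ to $\mathit{half}_i$ |

The loop at $\mathit{run}$ adds a vector of $V$. Suppose that the vector of a transition from $s$ to $s'$ leads from a configuration with state $q$ to one with state $q'$. Then $q+s'\equiv q'+s\pmod K$, and so $q+s'=q'+s$. A sum of two powers of 2 determines its summands, and $s\ne s'$. Hence $q=s$ and $q'=s'$. The loop therefore performs exactly the transitions that keep the counters nonnegative.

From $\langle s,n_1,n_2\rangle$, the only move to $\mathit{check}_i$ leads to $(s,s)+n_ir_i$. This point has second coordinate $s+Kn_i$, and its first coordinate is at least as large.

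Consider any point with second coordinate $s+Kn$ and first coordinate at least as large. A move to $\mathit{half}_i$ is possible iff $s\notin Z_i$ or $n$ is even. It leads to $(s+K\lfloor n/2\rfloor,\ s+Kn)$. The next move, to $\mathit{diag}_i$, makes both coordinates equal to $s+K\lfloor n/2\rfloor$. These moves are forced and visit finitely many positions. They can continue forever iff $s\notin Z_i$ or $n_i=0$, which is condition (4).

By induction, every invariant contains the whole run of the machine at the node $\mathit{run}$. Conversely, the run together with these forced moves is an invariant. So a finite invariant exists iff the run visits finitely many configurations. All the constructions are effective, and Lemma 17 completes the reduction. □

Theorem 2 now follows from Theorems 3, 10 and 12.

## 5 Conclusion

Consistency with an STW is NP-complete for finite samples, and undecidable for the examples produced by just two STWs. Among all numbers $k\ge2$ of transducers and all output alphabets, only two transducers with one letter give a decidable problem. For a learner receiving examples from two sources, no computable bound limits the number of examples needed to reveal a conflict between them.

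The union of two STWs with disjoint domains is computed by an STW with a single regular look-ahead test at the root. It is therefore also undecidable whether look-ahead can be removed from an STW when inputs are promised to lie in its domain. Our reductions use domains whose union is not path-closed. It would be interesting to know for which classes of domains merging becomes decidable.
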